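# The Price of Adaptive Bias Control in Prediction-Powered Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered training corrects a teacher's gradient with a batch of $n$ human labels. Adaptive bias control (ABC; Frankel et al., 2026) applies only part of this correction, which lowers the mean-squared error (MSE) when the teacher is good. We ask how much such a rule must lose elsewhere. Its *price* is the largest relative increase in MSE over the unbiased gradient, across all gradient distributions with finite variance. We show that the smallest price of a constant-factor gain is $\Theta(1/(n\log n))$, uniformly over all sufficiently large dimensions. An explicit estimator pays this price and approaches the per-step oracle MSE as the batch size and effective rank grow. Doing so requires leaving the ABC family: every rule for choosing the ABC weights that obtains the gain pays a price bounded away from zero, and the split-batch plug-in can quadruple the MSE.

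## 1 Introduction

When human labels are scarce, a model can be trained on pseudo labels while a small labeled batch removes the teacher's bias (Angelopoulos et al., 2023; Shoham et al., 2025). The corrected gradient is unbiased, and its variance is set by the labeled batch. Frankel et al. (2026) observe that an oracle can go below this variance by shrinking the correction. They offer two substitutes for the oracle. One is an online controller that competes with the best weights held fixed over the run. The other estimates the weights from the current batch, and they point out that their analysis does not cover its realized MSE.

A practitioner who switches on either rule gives up a guarantee, since the unbiased gradient has a known MSE for every teacher and every gradient distribution. This leads to our question:

> *If an estimator collects the gain of bias control when the teacher is good, how much worse than the unbiased gradient must it sometimes be?*

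For isotropic Gaussian noise in high dimension, it never has to be worse (James and Stein, 1961). Gradient distributions, however, may be low-rank or heavy-tailed. We answer the question when the worst case ranges over all finite-variance distributions.

1. **An estimator with vanishing price.** Guarded bias control (GBC) has MSE at most $1+C/(n\log n)$ times that of the unbiased gradient, for every distribution. Given a fourth moment and a rough guess of the scale, it approaches the oracle MSE as the batch size and effective rank grow (Theorem 1).

2. **Matching lower bound and a separation.** No estimator with a constant-factor gain has a price of smaller order (Theorem 2). Within the ABC family the price does not tend to zero at all (Theorem 3).

3. **A per-round training guarantee.** SGD with GBC competes with the oracle bias weight of each round, with no assumption on how that weight drifts (Corollary 2).

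## 2 Background and Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $n\ge2$. The letter $C$ denotes an absolute constant that may change between lines.

**Setup.** Let $\mathcal L(\theta)=\mathbb E\,\ell_\theta(x,y)$ and $\mathcal L^f(\theta)=\mathbb E\,\ell_\theta(x,f(x))$, where $f$ is the teacher and $\theta\in\mathbb R^d$. We work in the limit of abundant unlabeled data, as in the oracle analysis of Frankel et al., so $\nabla\mathcal L^f$ is known. Fix a round, its iterate $\theta$, and a coefficient $\lambda$ chosen from earlier rounds. A fresh labeled batch gives the i.i.d. vectors

$$\xi_i=\nabla\ell_\theta(x_i,y_i)-\lambda\nabla\ell_\theta(x_i,f(x_i))-(1-\lambda)\nabla\mathcal L^f(\theta),\qquad i=1,\dots,n.$$

Write $P$ for their law, $\mu=\nabla\mathcal L-\nabla\mathcal L^f$ for their mean, $\Sigma$ for their covariance, and $S=\operatorname{tr}\Sigma$. Let $X$ be their average. A possibly randomized estimator $\delta$ of $\mu$ gives the gradient $\nabla\mathcal L^f+\delta$, whose MSE is

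$$V(\delta;P)=\mathbb E\|\delta-\mu\|^2 .$$

**Bias control as shrinkage.** The choice $\delta=X$ is the unbiased PP-SSL gradient of Shoham et al. (2025), with MSE $V_0=S/n$. The choice $\delta=aX$ is the ABC gradient with weights $(a,\,1-a+a\lambda)$. The best deterministic $a$ and its MSE are

$$a^\star=\frac{\|\mu\|^2}{\|\mu\|^2+V_0},\qquad V^\star=a^\star V_0 .$$

When $\lambda$ minimizes $S$, the values $V_0$ and $V^\star$ are the variance floor and the oracle MSE of Frankel et al.

Every law $P$ can occur. For $\ell_\theta(x,y)=\frac12\|\theta+y\|^2$ and $f\equiv0$ we have $\xi_i=y_i$. In this example the unlabeled data are uninformative, and every ABC gradient has the form $\nabla\mathcal L^f+aX$, whatever its second weight. Our lower bounds therefore cover the full two-parameter family.

**Definition 1 (Price and usefulness).** The *price* of $\delta$ is

$$\operatorname{price}(\delta)=\sup_{P:\;0<S<\infty}\frac{V(\delta;P)}{V_0(P)}-1 .$$

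We call $\delta$ *useful* if, for some $S>0$, it has $V(\delta;P)\le\frac45V_0$ for every $P=\mathcal N(\mu,\frac Sd I)$ with $\|\mu\|^2\le V_0$.

Usefulness is a weak requirement. It concerns one known noise law and the good-teacher range, where $V^\star\le V_0/2$.

## 3 GBC: Guarded Bias Control

Section 3.1 gives the estimator, Section 3.2 the lower bounds, and Section 3.3 the consequence for training. All proofs are in Appendix A.

### 3.1 A guarded gradient estimator

We start with the plug-in rule. Split the batch into $k\ge2$ equal blocks with means $X^{(1)},\dots,X^{(k)}$, and set

$$\widehat V=\frac1{k(k-1)}\sum_j\|X^{(j)}-X\|^2,\qquad \delta^{\rm plug}=\Big(1-\frac{\widehat V}{\|X\|^2}\Big)_+X .$$

For $k=2$ this is the split-batch rule of Frankel et al. when there is no control variate to estimate.

**Proposition 1 (Price of the plug-in).** For every $n$, $k$ and $d$, $\operatorname{price}(\delta^{\rm plug})=3$.

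The plug-in fails because one large gradient can change the weight given to all the others. GBC separates the two kinds of example.

**Definition 2 (GBC estimator).** Fix a guess $s>0$ for $\sqrt S$ and put $R=n^{1/5}s$. Call $\xi_i$ *near* if $\|\xi_i\|\le R$ and *far* otherwise. Let $M_{(1)}\le\dots\le M_{(F)}$ be the norms of the $F$ far vectors. Define

$$Z=\sum_{\rm near}\xi_i,\qquad D=\sum_{\rm near}\|\xi_i\|^2,\qquad \Lambda=\Big\|\sum_{\rm near}\xi_i\xi_i^\top\Big\|,\qquad \Psi=\max_{j\le F}\frac{\log(1+jn^{-3/4})}{M_{(j)}},$$

with $\Psi=0$ if $F=0$. Let $w(y)=y$ for $y\ge1$ and $w(y)=(1+y^2)/2$ for $0\le y\le1$. Put $\omega=w(\|Z\|^2/D)$ and

$$\chi=\operatorname{clip}_{[0,1]}\Big(2-\frac{40(\Lambda+R^2)}D-\frac{4F}n\Big),\qquad Q=\omega+n^2\Big(\frac{\omega R^2}D\Big)^4+\frac{\Psi\sqrt{\omega D}}{20}.$$

The estimator is

$$\delta^{\rm GBC}=\frac1n\sum_{\rm far}\xi_i+\Big(1-\frac{\chi^8}Q\Big)\frac1n\sum_{\rm near}\xi_i .$$

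If $D=0$, set $\chi=0$ and $\delta^{\rm GBC}=X$.

The far vectors keep their full weight. On a well-behaved batch, $\chi=1$ and $Q\approx\omega$, so the near vectors receive a James–Stein weight. The gate $\chi$ closes when the near vectors have low rank or cease to be a majority. The last term of $Q$ weakens the shrinkage at a rate logarithmic in the number of far vectors and inversely proportional to their size. This term produces the factor $\log n$ below.

**Theorem 1 (Worst-case and oracle guarantees).**

(i) For all $n$, $d$ and $s$,
$$\operatorname{price}(\delta^{\rm GBC})\le\frac C{n\log n}.$$

(ii) Let $r=S/\|\Sigma\|$ be the effective rank. If $\mathbb E\|\xi_1-\mu\|^4\le\kappa S^2$ and $1/h\le s/\sqrt S\le h$, then
$$V(\delta^{\rm GBC};P)\le V^\star+C_{\kappa,h}\big(r^{-1/2}+n^{-1/10}\big)V_0,$$
where $C_{\kappa,h}$ depends only on $\kappa$ and $h$.

A wrong guess $s$ may forfeit the gain, but it never affects (i). Part (ii) requires no relation between $r$ and $n$.

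### 3.2 Lower bounds on the price

**Theorem 2 (Price floor for all estimators).** In every dimension, every useful estimator satisfies
$$\operatorname{price}(\delta)\ge\frac1{4000\,n\log(en)}.$$

The following sketch explains the rate, in units where $V_0=1$. A useful estimator has constant bias in some direction at some Gaussian law. Move a fraction $p$ of that law to a point at distance $nL$ in the opposite direction. At $p=1$ the variance is zero, so the bias must be gone.

Shedding bias as $p$ grows adds variance. Savings on the Gaussian noise can pay for shedding only about $(\log n)/L$ of the bias. For $L$ a large multiple of $\log n$, a constant amount remains, and removing it costs a relative error of order $1/(nL)$.

An estimator parallel to $X$ has almost no such savings once an outlier appears, because $X$ then points at the outlier. This gives a stronger bound for the ABC family.

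**Theorem 3 (Price floor for the ABC family).** There is an absolute constant $c_0>0$ such that, for all $n$ and all $d\ge10^5$, every useful estimator of the form $\delta=aX$ has $\operatorname{price}(\delta)\ge c_0$. Here $a$ may be any real-valued, possibly randomized function of the batch.

The proof gives an extremely small $c_0$. Its content is that no batch size drives the price to zero.

Isotropic Gaussian laws have $\kappa\le3$ and $r=d$. Theorem 1(ii) with $S=s^2$ thus shows that GBC is useful once $n$ and $d$ exceed an absolute constant. Combining this with Theorems 1(i) and 2 answers our question.

**Corollary 1 (The price of bias control).** There is an absolute constant $n_0$ such that, uniformly over $n,d\ge n_0$,
$$\inf_{\delta\ \rm useful}\operatorname{price}(\delta)=\Theta\Big(\frac1{n\log n}\Big).$$

### 3.3 End-to-end rate

**Corollary 2 (Per-round guarantee for SGD).** Suppose $\mathcal L$ is $\beta$-smooth and $\Delta_0=\mathcal L(\theta_1)-\inf\mathcal L<\infty$. Choose $\lambda_t$ and $s_t$ from earlier rounds, draw a fresh batch, and update
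$$\theta_{t+1}=\theta_t-\beta^{-1}\big(\nabla\mathcal L^f(\theta_t)+\delta_t^{\rm GBC}\big).$$
Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\beta\Delta_0}T+\frac1T\sum_{t=1}^T\mathbb E\,V_t,$$
where the conditional MSE $V_t$ satisfies $V_t\le\big(1+\frac C{n\log n}\big)\frac{S_t}n$ in every round. In each round where the hypotheses of Theorem 1(ii) hold, it also satisfies
$$V_t\le V_t^\star+C_{\kappa,h}\big(r_t^{-1/2}+n^{-1/10}\big)\frac{S_t}n .$$

The benchmark $V_t^\star$ is evaluated at the algorithm's own iterate. It retunes $a$ in every round for the given $\lambda_t$. We do not address the tuning of $\lambda_t$.

## 4 Related Work

**Prediction-powered training.** The ABC family, its oracle and the split-batch plug-in are due to Frankel et al. (2026), who build on PP-SSL (Shoham et al., 2025). Their regret bound assumes bounded gradients and uses a fixed comparator. Mani et al. (2025) study a different finite-sample cost, that of estimating $\lambda$. Arashi and Amintoosi (2026) apply Stein shrinkage to stochastic gradients under Gaussian noise.

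**Gaussian shrinkage.** The weight $1-1/\omega$ comes from James and Stein (1961). Green and Strawderman (1991) use such weights to combine an unbiased estimator with a biased one. For unknown covariance, exact domination is proved by Berger et al. (1977) and Gleser (1986), and under invariant loss by Chételat and Wells (2012). Trading a local gain against worst-case risk goes back to Hodges and Lehmann (1952) and Bickel (1983).

**Shrinkage beyond Gaussian noise.** Wang et al. (2014) obtain the oracle loss asymptotically for well-conditioned covariances. Fathi et al. (2020) relax Gaussianity through Stein's method, and Utpala and Sriperumbudur (2022) prove oracle bounds with additive remainders. The closest work is by Blanchard et al. (2024), who study risk relative to the sample mean and approach an oracle as the effective dimension grows. Their results assume Gaussian, bounded or fourth-moment data.

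Theorem 1(ii) is a statement of this familiar kind. The new part is that it holds together with Theorem 1(i), at the optimal price. We know of no earlier useful estimator whose MSE is within a factor $1+o(1)$ of $V_0$ or better, uniformly over all finite-variance laws.

**Admissibility and proof techniques.** Nonparametric admissibility results for the sample mean (Meeden et al., 1985) rule out improvement at zero price, but give no rate. Our lower bounds use the differential-inequality method of Hodges and Lehmann (1951) along a contamination path. Our upper bound starts from the leave-one-out symmetrization used in stability analysis (Bousquet and Elisseeff, 2002).

## 5 Conclusion

The gain from bias control costs a relative worst-case MSE of $\Theta(1/(n\log n))$. Reaching this rate, or any vanishing rate, requires more than rescaling the batch correction.

Our results concern rates. The constants are not optimized, and we report no experiments. GBC needs per-example norms and one top eigenvalue, although it can be run on $k$ micro-batch means with $k$ in place of $n$. The leading constant in Corollary 1 remains open.

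# Appendix

## A Proofs for Section 3

### A.1 The estimator (Section 3.1)

#### A.1.1 Proof of Proposition 1

We have $\|X-\delta^{\rm plug}\|^2=\min\{\|X\|^2,\widehat V^2/\|X\|^2\}\le\widehat V$ and $\mathbb E\widehat V=V_0$. The triangle inequality in $L^2$ gives $V\le4V_0$.

For the reverse bound, work on one coordinate axis. Let $\xi=1$ with probability $1-p$ and $\xi=1-n/2$ with probability $p$. Then $\mu=1-np/2$ and $V_0=np(1-p)/4$. If exactly one observation takes the second value, then $X=1/2$, $\widehat V=1/4$ and $\delta^{\rm plug}=0$. Hence $V\ge np(1-p)^{n-1}\mu^2$, and $V/V_0\to4$ as $p\to0$. ∎

#### A.1.2 Proof of Theorem 1(i)

Rescale so that $R=1$. For any finite list of vectors, define $G=\chi^8Z/Q$ by Definition 2, keeping the number $n$ in those formulas fixed. Set $G=0$ if $D=0$. Then $\delta^{\rm GBC}=X-G/n$. The definitions give

$$\omega\ge\tfrac12,\qquad\|Z\|^2\le\omega D,\qquad Q\ge\omega,\qquad\|G\|^2\le\chi^8D/Q\le2D.\tag{1}$$

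**Step 1: Reduction to a deterministic inequality.** Add an independent copy $\xi_0$. In the rest of this proof, unsubscripted quantities refer to the list $\xi_0,\dots,\xi_n$, whose mean is $\bar\xi$. A subscript $i$ on $G,X,Q,\chi,D,\Lambda,F$ or $\Psi$ means that $\xi_i$ has been deleted. Put $e_i=G-G_i$.

The vector $\xi_i$ is independent of $G_i$, and $X_i-\xi_i=\frac{n+1}n(\bar\xi-\xi_i)$. So for each $i$,

$$n^2(V-V_0)=\mathbb E\|G_i\|^2+2(n+1)\,\mathbb E\langle\xi_i-\bar\xi,G_i\rangle .$$

Averaging over $i$ gives $n^2(V-V_0)=\mathbb E\,\mathcal E$, where

$$\mathcal E=\frac1{n+1}\sum_i\|G_i\|^2-2\sum_i\langle\xi_i,e_i\rangle+2\Big\langle\bar\xi,\sum_ie_i\Big\rangle .$$

Let $W=\sum_i\|\xi_i-\bar\xi\|^2$. Since $\mathbb EW=n^2V_0$, it suffices to prove, for every list, that

$$\mathcal E\le\frac{CW}{n\log n}.\tag{2}$$

**Step 2: Consequences of an open gate.** If every $\chi_i$ is zero, then $\mathcal E=0$. Otherwise some $j$ has $D_j>20(\Lambda_j+1)$ and $F_j<n/2$. Since $\Lambda\le\Lambda_j+1$ and $D_j\le n$, it follows that

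$$20\max\{\Lambda,1\}\le D\le n+1,\qquad n>20,\tag{3}$$

and that more than $n/2$ vectors are near.

Projecting the near vectors orthogonally to $\bar\xi$ gives $W\ge D-\Lambda\ge\frac{19}{20}D$. Also, $\frac n2\|\bar\xi\|^2\le\sum_{\rm near}\|\bar\xi\|^2\le2D+2W$. Therefore

$$\sum_i\|\xi_i\|^2=W+(n+1)\|\bar\xi\|^2\le CW.\tag{4}$$

By (3), deleting a near vector changes $\chi$ by at most $80\|\xi_i\|^2/D$. Deleting a far vector changes it by at most $4/n\le80/D$. Thus $\bar\chi=\min\{1,\chi+80/D\}$ bounds $\chi$ and every $\chi_i$. Define

$$\Gamma=\frac{\chi^8D}Q,\qquad H=\frac{\bar\chi^7\sqrt{\omega D}}Q .$$

Here $\Gamma$ measures the gain from shrinkage and $H$ measures the error terms.

**Step 3: Deleting a near vector.** This leaves $\Psi$ and $F$ unchanged. With $D$ and $\Psi$ fixed, regard $q=1/Q$ as a function of $y=\|Z\|^2/D$.

The function $Q$ is a nonnegative combination of $\omega^{1/2}$, $\omega$ and $\omega^4$. Moreover, $w'$ is Lipschitz with $0\le w'\le1$, and $w''=\mathbf 1\{y<1\}$ almost everywhere. Hence

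$$-4q/\omega\le q'\le0,\qquad|q''|\le Cq/\omega^2\quad\text{a.e.}$$

The map $Z\mapsto qZ$ has Jacobian $J=qI+2q'ZZ^\top/D$. Since $y\le\omega$, its second derivative has norm at most $Cq/\sqrt{\omega D}$, and

$$\|J\|\le\frac7Q,\qquad\sum_{\rm near}\xi_i^\top J\xi_i\ge\frac{D-8\Lambda}Q\ge\frac{3D}{5Q}.\tag{5}$$

Now move $Z$ to $Z-\xi_i$ along a segment, and then lower $D$ by $\|\xi_i\|^2$. The function $\log w(y)$ is 2-Lipschitz in $\sqrt y$, so the first move changes $\log\omega$ and $\log Q$ by at most $8/\sqrt D$. We also have $yw'(y)\le w(y)$, so the second move changes them by at most $9\|\xi_i\|^2/D$.

Apply Taylor's theorem to the first move. Then add the effects of the second move and of the change in $\chi$, using $\|Z\|\le\sqrt{\omega D}$. This yields

$$\|e_i-\chi^8J\xi_i\|\le CH\|\xi_i\|^2/D .$$

Summing over the near vectors and using (5) and $\|\xi_i\|\le1$,

$$\sum_{\rm near}\langle\xi_i,e_i\rangle\ge\tfrac35\Gamma-CH,\qquad\Big\|\sum_{\rm near}e_i\Big\|\le\chi^8\|JZ\|+CH\le CH.\tag{6}$$

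By (1), each near $i$ also satisfies

$$\|G_i\|^2\le\Big(\chi^8+\frac{C\bar\chi^7}D\Big)\Big(1+\frac C{\sqrt D}\Big)\frac DQ\le\Gamma+CH.\tag{7}$$

**Step 4: Deleting a far vector.** This leaves $Z,D,\Lambda$ and $\omega$ unchanged. Assume $F\ge1$, since otherwise the sums in this step are empty. Write $l(j)=\log(1+jn^{-3/4})$, and let $j^*$ attain the maximum in $\Psi$.

Deleting a vector cannot increase $\Psi$. Deleting one of rank above $j^*$ leaves $\Psi$ unchanged. For each of the other $j^*$ far vectors,

$$0\le\Psi-\Psi_i\le\frac{l(j^*)-l(j^*-1)}{M_{(j^*)}}.$$

The numerator is at most $1/(n^{3/4}+j^*-1)$. By concavity it is also at most $l(j^*)/j^*$. Consequently,

$$\Psi-\Psi_i\le n^{-3/4},\qquad\sum_{\rm far}\|\xi_i\|(\Psi-\Psi_i)\le1,\qquad\sum_{\rm far}(\Psi-\Psi_i)\le\Psi.\tag{8}$$

The first bound and (3) give $1\le Q/Q_i\le1+\frac1{20}n^{-3/4}\sqrt{2D}\le\frac{21}{20}$. By (1),

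$$\|G_i\|^2\le\tfrac{21}{20}\Gamma+CH.\tag{9}$$

Write $e_i=e_i'+e_i''$, where $e_i'=\chi^8Z(1/Q-1/Q_i)$ and $e_i''=(\chi^8-\chi_i^8)Z/Q_i$. Then

$$\|e_i'\|\le\frac{\chi^8\,\omega D\,(\Psi-\Psi_i)}{20\,QQ_i},\qquad\|e_i''\|\le\frac{CH}n .$$

Using $Q_i\ge\omega$ gives $\|e_i'\|\le\Gamma(\Psi-\Psi_i)/20$. Using instead $Q_i\ge Q/2\ge\Psi\sqrt{\omega D}/40$ gives $\|e_i'\|\le2H(\Psi-\Psi_i)/\Psi$. With $\bar M=\frac1n\sum_jM_{(j)}$, (8) now implies

$$\sum_{\rm far}\langle\xi_i,e_i\rangle\ge-\frac\Gamma{20}-CH\bar M,\qquad\Big\|\sum_{\rm far}e_i\Big\|\le CH.\tag{10}$$

**Step 5: Absorbing the error terms.** Combine (6), (7), (9) and (10) with $\|\bar\xi\|\le1+\bar M$. Since $\frac{21}{20}-\frac65+\frac1{10}=-\frac1{20}$,

$$\mathcal E\le-\frac\Gamma{20}+CH(1+\bar M).\tag{11}$$

Put $\bar\Gamma=\bar\chi^8D/Q$. The bound $Q\ge n^2(\omega/D)^4$ gives $\bar\Gamma\le C\Gamma+CD/n^2$. For any $\tau>0$, the same bound and Young's inequality give

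$$H=\frac DQ\,\bar\chi^7\sqrt{\frac\omega D}\le\tau\bar\Gamma+C_\tau\frac DQ\Big(\frac\omega D\Big)^4\le\tau\bar\Gamma+\frac{C_\tau D}{n^2}.$$

Split $\bar M=M'+M''$, where $M'$ contains the ranks $j\le n^{7/8}$. By Cauchy–Schwarz and (4), $(M')^2\le Cn^{-9/8}W$. Hence

$$HM'\le\tau\bar\Gamma+C_\tau\frac\omega Q(M')^2\le\tau\bar\Gamma+C_\tau n^{-9/8}W.$$

For every rank $j>n^{7/8}$ we have $\Psi\ge\frac{\log n}{8M_{(j)}}$. Thus $H\le20/\Psi\le160M_{(j)}/\log n$, and by (4),

$$HM''\le\frac{160}{n\log n}\sum_jM_{(j)}^2\le\frac{CW}{n\log n}.$$

Insert these three bounds into (11). Choose $\tau$ to be an absolute constant small enough that $-\Gamma/20$ absorbs the positive multiples of $\Gamma$. Since $D\le CW$, (2) follows. ∎

#### A.1.3 Proof of Theorem 1(ii)

All statistics now refer to $\xi_1,\dots,\xi_n$, and constants may depend on $\kappa$ and $h$. Rescale so that $S=1$. Then $R\asymp n^{1/5}$ and $\|\Sigma\|_F^2\le\|\Sigma\|=1/r$. Put

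$$y_0=1+n\|\mu\|^2,\qquad Y=nX,\qquad\varepsilon=r^{-1/2}+n^{-1/10}.$$

Note that $a^\star=1-1/y_0$ and $\mathbb E\|Y\|^2=ny_0$.

If $y_0>n^{1/10}$, then $V_0-V^\star\le n^{-1/10}V_0$, and part (i) proves the claim. So assume $y_0\le n^{1/10}$. Then $\|\mu\|^2\le n^{-9/10}$ and $\mathbb E\|\xi_1\|^4\le C$. In particular, $\mathbb E[\|\xi_1\|^j;\ \xi_1\text{ far}]\le CR^{j-4}$ for $j=0,1,2$. Independence gives

$$\begin{aligned}
\operatorname{Var}\|Y\|^2&\le3\big(4n^3\|\mu\|^2/r+n\kappa+2n^2/r\big)\le Cn^2y_0\varepsilon^2,\\
\mathbb E\|Y-Z\|^2&\le C(nR^{-2}+n^2R^{-6})\le Cn^{4/5},\\
\mathbb E(D/n-1)^2&\le C/n+(\|\mu\|^2+CR^{-2})^2\le Cn^{-4/5},\\
\mathbb E\Lambda^2&\le\mathbb E\Big\|\sum_i\xi_i\xi_i^\top\Big\|_F^2\le Cn+n^2\|\Sigma+\mu\mu^\top\|_F^2\le Cn^2\varepsilon^2,\\
\mathbb EF^2&\le Cn^{2/5}.
\end{aligned}$$

Therefore the random variable

$$\Xi=n^{-1/10}+\Big|\frac{\|Y\|^2}{ny_0}-1\Big|+\frac{\|Y-Z\|}{\sqrt n}+\Big|\frac Dn-1\Big|+\frac\Lambda n+\frac F{n^{9/20}}$$

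satisfies $\mathbb E\,\Xi^2\le C\varepsilon^2$. We claim that $\|G-Y/y_0\|\le C\sqrt n\,\Xi$ always holds.

Suppose first that $\Xi\le c$, for a sufficiently small constant $c$. Then $\chi=1$, $\|Z\|\le C\sqrt{ny_0}$, and $\omega=y_0(1+O(\Xi))$. Since $\Psi\le Fn^{-3/4}/R$,

$$0\le\frac Q\omega-1\le Cy_0^3n^{-2/5}+CFn^{-9/20}\le C\,\Xi .$$

Thus $|1/Q-1/y_0|\le C\,\Xi/y_0$, and the claim follows from

$$G-Y/y_0=(1/Q-1/y_0)Z+(Z-Y)/y_0 .$$

If instead $\Xi>c$, then (1) gives $\|G-Y/y_0\|^2\le4D+2\|Y\|^2/y_0^2\le6n(1+\Xi)\le Cn\,\Xi^2$. This proves the claim.

It follows that $\mathbb E\|\delta^{\rm GBC}-a^\star X\|^2\le C\varepsilon^2V_0$. The triangle inequality gives $\sqrt V\le\sqrt{V^\star}+C\varepsilon\sqrt{V_0}$. Square this and use $V^\star\le V_0$ and $\varepsilon\le2$. ∎

### A.2 Lower bounds (Section 3.2)

Let $\delta$ be useful, and suppose $\operatorname{price}(\delta)\le\epsilon$ for some $\epsilon\in[0,1]$. Rescale so that the Gaussian laws in Definition 1 have $S=n$ and $V_0=1$. Put $u=X-\delta$.

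#### A.2.1 Bias along a contamination path

**Lemma 1 (A useful estimator is biased).** There is a unit vector $v$ such that $\mathbb E\langle v,u\rangle\ge1/10$ under $\mathcal N(v,\frac ndI)$.

*Proof.* Let $b(\mu)=\mathbb E_\mu\delta-\mu$ under $\mathcal N(\mu,\frac ndI)$. The risk is finite on this entire exponential family, so we may differentiate under the integral. The score is $d\,(X-\mu)$. For $\|\mu\|\le1$, Cauchy–Schwarz gives

$$d+\operatorname{div}b(\mu)=d\,\mathbb E_\mu\langle X-\mu,\delta-\mu\rangle\le d\sqrt{4/5}.$$

Hence $\operatorname{div}b\le-d/10$ on the unit ball. By the divergence theorem, the average of $\langle v,b(v)\rangle$ over the unit sphere is at most $-1/10$. Finally, $\mathbb E_vu=-b(v)$. ∎

Fix this $v$ and a number $L\ge1$. For $p\in[0,1]$, let $P_p$ be the mixture that draws from $\mathcal N(v,\frac ndI)$ with probability $1-p$ and equals $(1+nL)v$ with probability $p$. Its mean is $\mu_p=(1+npL)v$, and

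$$V_0(P_p)=(1-p)(1+npL^2).$$

Let $K\sim\operatorname{Bin}(n,p)$ count the draws from the atom. Then

$$X=(1+KL)v+\zeta,\qquad\zeta\mid K\sim\mathcal N\Big(0,\frac{n-K}{nd}I\Big).$$

Define $\varphi(p)=\mathbb E_p\langle v,u\rangle$. Conditioning on $K$ shows that $\varphi$ is a polynomial and that

$$p(1-p)\varphi'(p)=\mathbb E_p\big[(K-np)\langle v,u\rangle\big].\tag{12}$$

**Lemma 2 (The bias decays slowly).** We have $\varphi(1)=0$. For $0<p<1$,

$$2Lp(1-p)\varphi'(p)\ge\mathbb E_p\big[\|u\|^2-2\langle\zeta,u\rangle\big]-\epsilon(1-p)(1+npL^2).\tag{13}$$

For $p_0:=1/(nL^2)\le p\le1$,

$$\varphi(p)\ge\frac1{10}-\frac{7+\log(npL^2)}L-\frac{\epsilon npL}2.\tag{14}$$

*Proof.* Since $X-\mu_p=L(K-np)v+\zeta$, identity (12) gives

$$V-V_0=\mathbb E_p\big[\|u\|^2-2\langle\zeta,u\rangle\big]-2Lp(1-p)\varphi'(p).$$

The left side is at most $\epsilon V_0(P_p)$, which proves (13).

The triangle inequality gives $\mathbb E_p\|u\|^2\le(1+\sqrt2)^2V_0(P_p)\le6V_0(P_p)$. Letting $p\to1$ shows that $\varphi(1)=0$.

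For $p\le p_0$, the same bound and Cauchy–Schwarz in (12) give $|\varphi'(p)|\le\sqrt{12n/p}$. Integrating and applying Lemma 1, we get $\varphi(p_0)\ge1/10-7/L$.

For larger $p$, use $\|u\|^2-2\langle\zeta,u\rangle\ge-\|\zeta\|^2$ and $\mathbb E_p\|\zeta\|^2=1-p$ in (13). This gives

$$\varphi'(p)\ge-\frac1{Lp}-\frac{\epsilon nL}2 .$$

Integrating from $p_0$ proves (14). ∎

#### A.2.2 Proof of Theorem 2

If the price exceeds 1, there is nothing to prove. Otherwise take $\epsilon=\max\{\operatorname{price}(\delta),0\}$ and $L=400\log(en)$. Then

$$7+\log(nL^2)\le19+3\log n\le L/20 .$$

At $p=1$, (14) gives $0\ge\frac1{20}-\frac{\epsilon nL}2$. Thus $\epsilon\ge1/(10nL)$, as claimed. ∎

#### A.2.3 Proof of Theorem 3

Set $L=10^3$, $n_1=10e^{160L}$ and $\epsilon=10^{-4}/(1+n_1L^2)$. For $n\le n_1$, Theorem 2 already bounds the price below by an absolute constant. Let $n>n_1$, and suppose for a contradiction that $\operatorname{price}(\delta)\le\epsilon$. By (14), $\varphi(10/n)\ge1/20$.

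Consider $p\in[10/n,\,n_1/n]$. Let $t=|\langle\zeta,X/\|X\|\rangle|$. Because $u$ is parallel to $X$,

$$\|u\|^2-2\langle\zeta,u\rangle\ge\|u\|^2-2t\|u\|\ge\tfrac12\|u\|^2-2t^2 .$$

On $\{K=0\}$, use $t\le\|\zeta\|$. On $\{K\ge1\}$, we have $\big\|X/\|X\|-v\big\|\le2\|\zeta\|/L$, so $t\le|\langle\zeta,v\rangle|+2\|\zeta\|^2/L$. Since $\mathbb E_p\|\zeta\|^4\le3$ and $d\ge10^5$,

$$\mathbb E_pt^2\le e^{-10}+\frac2d+\frac{24}{L^2}\le10^{-4}.$$

Using $\mathbb E_p\|u\|^2\ge\varphi(p)^2$ in (13), we obtain

$$2Lp(1-p)\varphi'(p)\ge\tfrac12\varphi(p)^2-3\cdot10^{-4}.$$

The right side is at least $\varphi(p)^2/4$ whenever $\varphi(p)\ge1/20$. Hence $\varphi$ is increasing and at least $1/20$ on the whole interval, and there $(1/\varphi)'\le-1/(8Lp)$. Integration gives

$$0<\frac1{\varphi(n_1/n)}\le20-\frac{\log(n_1/10)}{8L}=0,$$

a contradiction. ∎

### A.3 End-to-end rate (Section 3.3)

#### A.3.1 Proof of Corollary 2

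Let $\hat g_t=\nabla\mathcal L^f(\theta_t)+\delta_t^{\rm GBC}$. Smoothness gives the pathwise inequality

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac1{2\beta}\|\nabla\mathcal L(\theta_t)\|^2+\frac1{2\beta}\|\hat g_t-\nabla\mathcal L(\theta_t)\|^2 .$$

It holds even though the shrinkage weight depends on the current batch. Given the past, the last squared norm has expectation $V_t$, and Theorem 1 applies to the fresh batch. Take expectations and sum over $t$. ∎
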